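# How many regressors can a Rényi type change point test accommodate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual based Rényi statistic of Horváth, Miller and Rice is studied in linear models with an intercept and $d$ stationary regressors, whose number and law may change with the sample size $T$. The errors are weakly dependent and independent of the regressors, and $t_T$ denotes the trimming parameter. For Gaussian, and more generally log-concave, regressors we show that the null limit persists if $d^2t_T/T\to0$, whatever their serial dependence and collinearity. Otherwise it fails for some Gaussian regressors. If $d^2t_T/T\to\infty$, there are Gaussian regressors and intercept changes at time $t_T$, of larger order than $t_T^{-1/2}$, that no test detects uniformly in the regression coefficients. When a relative entropy index of the regressors is at most $K\ge1$, the exact worst case condition for the null limit is $dKt_T/T\to0$ in general, and $d\min(d,K)t_T/T\to0$ in the log-concave case. The main tool is a bound of optimal order $d^2/T$ for the expected leverage of every observation in a stationary log-concave design.

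## 1. Introduction

This paper concerns the number of coefficients that may be estimated in a time series regression before a change near an end of the sample becomes hard to see in the residuals. Horváth, Miller and Rice (2020), henceforth HMR, test for such changes by maximizing the difference between the averages of the first $t$ and the last $T-t$ residuals over $t_T\le t\le T-t_T$. Their Theorem 3.1 shows that estimation does not affect the null limit of this Rényi statistic. It assumes a fixed number $d$ of ergodic regressors, with polynomially decaying autocovariances and a nonsingular second moment matrix. The estimation error in their proof is $o_P((t_T/T)^{1/2})$, which leaves room for $d$ to grow. We determine how much room there is.

Rényi statistics have since been extended to heteroscedastic errors by Horváth, Miller and Rice (2021), and to sequential monitoring by Ghezzi et al. (2024), in both cases with $d$ fixed. For the ordinary residual CUSUM process, MacNeill (1978) showed that polynomial regressors of fixed degree already change the limit. Gupta and Seo (2023) treat Chow tests in growing dimension under dependence and eigenvalue conditions. Analyses of least squares that avoid mixing, such as Lai and Wei (1982) and Simchowitz et al. (2018), involve logarithms of ratios of eigenvalues or determinants of Gram matrices.

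The average leverage of an observation is at most $(d+1)/T$, which suggests the condition $dt_T/T\to0$. We show that this is the right worst case condition when a certain entropy index of the regressors is bounded. Persistent regressors can, however, concentrate leverage at the ends of the sample, where the Rényi statistic is determined. Our main finding is that for Gaussian and log-concave regressors this effect saturates. No amount of persistence or collinearity makes an expected leverage exceed a constant times $d^2/T$. With the choice $t_T=\lfloor\log T\rfloor$ of HMR, one may therefore fit any $o((T/\log T)^{1/2})$ regressors of this kind. Gaussian examples show that this order is exact, and that beyond it no test retains the detection rate of the Rényi statistic.

For deterministic sums of $d$ sinusoids, endpoint bounds of order $d^2/T$ are known from approximation theory; see Halász (1983), Kós (2008) and Erdélyi (2017). To our knowledge, the bound for random regressors with arbitrary spectra is new, as are its consequences for change point testing.

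Section 2 contains the null asymptotics and the leverage bound. Section 3 treats end-of-sample alternatives. All proofs are in Appendix A.

## 2. Rényi statistics with many regressors, and their null asymptotics

Consider the model
$$X_t=\mathbf x_t^\top\boldsymbol\beta_t+e_t,\qquad \mathbf x_t=(1,\mathbf z_t^\top)^\top,\qquad 1\le t\le T,$$
and the hypothesis $H_0:\boldsymbol\beta_1=\dots=\boldsymbol\beta_T$. The sequence $\{\mathbf z_t,\ t\in\mathbb Z\}$ is strictly stationary in $\mathbb R^d$. Both its law and $d=d_T\ge1$ may depend on $T$.

Let $\mathbf Z_n$ be the matrix with rows $\mathbf x_1^\top,\dots,\mathbf x_n^\top$, and let $\mathbf H$ be the orthogonal projection onto the column space of $\mathbf Z_T$. No rank condition is imposed. The diagonal entries $h_1,\dots,h_T$ of $\mathbf H$ are the leverages, and $\hat{\mathbf e}=(\mathbf I-\mathbf H)(X_1,\dots,X_T)^\top$ is the vector of residuals. The Rényi statistic is $R_T(\hat{\mathbf e})$, where $R_T$ is the seminorm
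$$R_T(\mathbf v)=t_T^{1/2}\max_{t_T\le t\le T-t_T}\left|\frac1t\sum_{s=1}^tv_s-\frac1{T-t}\sum_{s=t+1}^Tv_s\right|.$$
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** The integers $t_T$ satisfy $t_T\to\infty$ and $t_T/T\to0$.

**Assumption 2.2.**

(i) The errors $\mathbf e=(e_1,\dots,e_T)^\top$ are independent of the regressors.

(ii) $Ee_t=0$ and $\sum_s|Ee_se_t|\le B$ for all $t$, with a constant $B$.

(iii) For some $\sigma>0$, $R_T(\mathbf e)/\sigma\stackrel{\mathcal D}{\to}\max(\xi_1,\xi_2)$, where $\xi_1,\xi_2$ are independent copies of $\sup_{0\le u\le1}|W(u)|$ and $W$ is a Wiener process.

Parts (i) and (ii) follow from Assumption 3.1 of HMR. Part (iii) is the conclusion of their Theorem 2.1, which requires Wiener approximations of the forward and backward partial sums of the errors. In particular, it holds with $\sigma=1$ for independent standard normal errors. We write $c_\alpha$ for the $1-\alpha$ quantile of $\max(\xi_1,\xi_2)$.

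If $\mathbf z_0$ has mean $\boldsymbol\mu$ and a finite nonsingular covariance matrix $\Sigma$, define the entropy index
$$I(\mathbf z)=\sup_{n\ge1}\frac2{nd}\,D\big(\mathrm{Law}(\mathbf z_1,\dots,\mathbf z_n)\,\big\|\,N(\boldsymbol\mu,\Sigma)^{\otimes n}\big),$$
where $D$ is relative entropy. Otherwise put $I(\mathbf z)=\infty$. For a Gaussian sequence with one step prediction error covariance $\Sigma_0$, the index equals $d^{-1}\log(\det\Sigma/\det\Sigma_0)$. It is large for nearly integrated regressors, and infinite when one regressor is a lag of another.

We call $\{\mathbf z_t\}$ log-concave if each of its finite dimensional distributions has a log-concave density on some affine subspace. Examples are all Gaussian sequences, and all linear processes with independent Laplace, logistic, uniform or centered exponential innovations. For $1\le K\le\infty$ we consider two classes, each with an associated number $q$.

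| Class | Members | $q$ |
|---|---|---|
| $\mathcal S(d,K)$ | stationary sequences in $\mathbb R^d$ with $I(\mathbf z)\le K$ | $dK$ |
| $\mathcal L(d,K)$ | log-concave members of $\mathcal S(d,K)$ | $d\min(d,K)$ |

Thus $\mathcal L(d,\infty)$ contains every stationary log-concave sequence in $\mathbb R^d$, and for this class $q=d^2$. Below, $\mathcal C_T$ stands either for $\mathcal S(d_T,K_T)$ for all $T$ or for $\mathcal L(d_T,K_T)$ for all $T$, and $q_T$ is the associated number.

**Theorem 2.1.** *Suppose that $H_0$ and Assumption 2.1 hold, and let $\rho_T=q_Tt_T/T$.*

*(i) If Assumption 2.2 holds and the regressors belong to $\mathcal C_T$, then*
$$E\big|R_T(\hat{\mathbf e})-R_T(\mathbf e)\big|\le C(B\rho_T)^{1/2}\log(2/\rho_T)\quad\text{whenever }\rho_T\le1.\tag{2.1}$$
*Consequently, $\rho_T\to0$ implies $R_T(\hat{\mathbf e})/\sigma\stackrel{\mathcal D}{\to}\max(\xi_1,\xi_2)$.*

*(ii) If $\rho_T$ does not tend to $0$, there are ergodic regressors in $\mathcal C_T$ such that, with independent standard normal errors independent of the regressors,*
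$$\liminf_{T\to\infty}P\{R_T(\hat{\mathbf e})>c_\alpha\}<\alpha\quad\text{for every }0<\alpha<1/2.$$
*For $\mathcal C_T=\mathcal L(d_T,K_T)$, the coordinates of the regressors can be taken to be independent Gaussian ARMA sequences.*

Part (i) rests on the following inequality, which holds for every sample size.

**Theorem 2.2.** *For regressors in either class,*
$$\max_{1\le t\le T}Eh_t\le Cq/T.\tag{2.2}$$
*In particular, $\max_tEh_t\le Cd^2/T$ for every stationary log-concave sequence in $\mathbb R^d$. If $d\min(d,K)\le T$, some Gaussian member of $\mathcal L(d,K)$ has $\max_tEh_t\ge c\,d\min(d,K)/T$.*

**Remark 2.1.** Theorem 2.1(ii) is a statement about the worst case in a class. Applied to $\mathcal S(1,\infty)$, it shows that a single stationary regressor can destroy the limit if its law is unrestricted and varies with $T$. Some distributional condition is therefore needed for a uniform result. Fixed regressor sequences with infinite index that are not log-concave, such as discrete ones, may fall under Theorem 3.1 of HMR but not under Theorem 2.1(i).

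**Remark 2.2.** Estimation of $\sigma$ adds only a bandwidth restriction. The Bartlett estimator with integer bandwidth $b$ is
$$\hat\sigma^2(\mathbf v)=T^{-1}\sum_{s,t}(1-|s-t|/b)_+v_sv_t.$$
It is the square of a seminorm and is at most $b\|\mathbf v\|^2/T$. Since $E\|\mathbf H\mathbf e\|^2\le B(d+1)$, under $H_0$ we have $\hat\sigma(\hat{\mathbf e})-\hat\sigma(\mathbf e)=O_P((bd/T)^{1/2})$.

## 3. Detection of end-of-sample changes with many regressors

We consider an early change; late changes are symmetric. Let
$$H_A:\quad\boldsymbol\beta_t=\boldsymbol\beta+\boldsymbol\delta\,1\{t\le t^*\},$$
where $\boldsymbol\beta$, $\boldsymbol\delta$ and $t^*$ may depend on $T$. Put $\Delta=E\mathbf x_0^\top\boldsymbol\delta$ and $\bar\Delta=(E(\mathbf x_0^\top\boldsymbol\delta)^2)^{1/2}$. When only the intercept changes, $\bar\Delta=|\Delta|$.

**Theorem 3.1.** *Suppose that $H_A$ and Assumptions 2.1 and 2.2 hold, that the regressors belong to $\mathcal C_T$, and that either they are log-concave or only the intercept changes. If $t_T\le t^*\le T-t_T$,*
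$$t_T^{1/2}|\Delta|\to\infty\quad\text{and}\quad\frac{q_Tt^*}{T}\,\frac{\bar\Delta}{|\Delta|}\to0,\tag{3.1}$$
*then $R_T(\hat{\mathbf e})\stackrel{P}{\to}\infty$.*

The first condition in (3.1) is the one in Theorem 4.3 of HMR. The next result shows that a condition like the second is needed by every test. A test is a measurable function of the responses and regressors with values in $[0,1]$. We write $E_{\boldsymbol\beta,\Delta}$ for expectation under $H_A$ with $\boldsymbol\delta=(\Delta,0,\dots,0)^\top$.

**Theorem 3.2.** *Let the errors be independent standard normal variables, independent of the regressors. Suppose that $t^*<T$, $t^*\to\infty$ and $d_T\min(d_T,K_T)\,t^*/T\to\infty$. Then there are ergodic Gaussian regressors in $\mathcal L(d_T,K_T)$, and numbers $\Delta_T$ with $t^*\Delta_T^2\to\infty$, such that every sequence of tests $\phi_T$ satisfies*
$$\inf_{\boldsymbol\beta}E_{\boldsymbol\beta,\Delta_T}\phi_T\le\sup_{\boldsymbol\beta}E_{\boldsymbol\beta,0}\phi_T+o(1).$$

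**Remark 3.1.** Take $t^*=t_T$ and $K_T=\infty$. If $d^2t_T/T\to0$, the Rényi test detects every intercept change with $t_T^{1/2}|\Delta|\to\infty$, for all stationary log-concave regressors. If $d^2t_T/T\to\infty$, no test of asymptotic level $\alpha<1$, uniformly in $\boldsymbol\beta$, has this property. This remains so when $t^*$, $\Delta$ and the law of the regressors are known.

## Appendix A. Proofs of main results

We use the following published results.

**(F1)** If $Y$ is a log-concave random vector and $Q$ is a polynomial of degree at most $k$ with $E|Q(Y)|>0$, then $P\{|Q(Y)|\le\epsilon E|Q(Y)|\}\le Ck\epsilon^{1/k}$ for all $\epsilon>0$ (Carbery and Wright (2001), Theorem 8).

**(F2)** If $f$ is a log-concave density on $\mathbb R^N$ with mean zero and identity covariance, then $f(y)\ge e^{-CN}\sup f$ for $\|y\|\le1/9$ (Lovász and Vempala (2007), Theorem 5.14).

**(F3)** If $Y$ is a centered Gaussian vector and $R$ is a seminorm, then $P\{R(Y+y)\le x\}\le P\{R(Y)\le x\}$ for all $y$ and $x$ (Anderson (1955)).

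**(F4)** A real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^k$ at each real $x$ with $|x|\ge1$ (Chebyshev; see Borwein and Erdélyi (1995)).

### A.1. Proof of the upper bound in Theorem 2.2

We bound the growth of $\det\mathbf G_n$, where $\mathbf G_n=\mathbf Z_n^\top\mathbf Z_n$, when $n$ is doubled. For a complex Gaussian sequence, the expected determinant is a positive combination of Gram determinants of sinusoids. Lemma A.3 then transfers the bound to log-concave sequences.

The first lemma is due to Halász (1983). Its use for exponential sums follows an argument of Denisov, presented in Erdélyi (2017). We include a proof.

**Lemma A.1.** *For each integer $m\ge1$ there is a polynomial $P_m$ of degree at most $m$ with $P_m(0)=1$, $P_m(1)=0$ and $|P_m|^2\le e^{C/m}$ on the unit circle.*

*Proof.* Let $\psi(\theta)=|(m+1)^{-1}\sum_{k=0}^me^{ik\theta}|^2$. By the Fejér–Riesz theorem, $1-\psi(\theta)=|Q(e^{i\theta})|^2$ for a polynomial $Q$ of degree at most $m$ without zeros in the open unit disc. Hence
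$$\log|Q(0)|^2=\frac1{2\pi}\int_{-\pi}^\pi\log(1-\psi(\theta))\,d\theta.$$
For $2\pi/(m+1)\le|\theta|\le\pi$ we have $\psi(\theta)\le\pi^2((m+1)\theta)^{-2}\le1/4$. For smaller $|\theta|$,
$$1-\psi(\theta)=\frac2{(m+1)^2}\sum_{j,k=0}^m\sin^2\frac{(j-k)\theta}2\ge c(m\theta)^2,$$
as is seen by keeping the terms with $|j-k|\le(m+1)/2$. Thus $\log|Q(0)|^2\ge-C/m$, and we take $P_m=Q/Q(0)$. $\square$

**Lemma A.2.** *Let $\{\tilde{\mathbf z}_t\}$ be a stationary, centered, circularly symmetric Gaussian sequence in $\mathbb C^d$. Let $\tilde{\mathbf Z}_n$ have rows $(1,\tilde{\mathbf z}_t^\top)$, $1\le t\le n$, and put $\Psi_n=E\det(\tilde{\mathbf Z}_n^*\tilde{\mathbf Z}_n)$. Then $\Psi_{2n}\le e^{Cd^2}\Psi_n$ for $n\ge d+1$.*

*Proof.* It suffices to show that $\Psi_{n+1}\le e^{Cd^2/n}\Psi_n$ for $n\ge d+1$. Both sides are continuous functions of finitely many autocovariances. Approximating the matrix valued spectral measure by finitely supported ones, we may therefore assume that
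$$\tilde{\mathbf z}_t=\sum_{k=1}^Me^{i\lambda_kt}g_k\mathbf v_k.$$
Here $\mathbf v_k\in\mathbb C^d$, the $\lambda_k$ are real and not necessarily distinct, and the $g_k$ are independent standard complex normal variables.

Put $\lambda_0=0$ and $g_0=1$. Then $\tilde{\mathbf Z}_n=\mathbf A_n\,\mathrm{diag}(g_0,\dots,g_M)\,\mathbf V$, where $\mathbf A_n=(e^{i\lambda_kt})_{1\le t\le n,\,0\le k\le M}$ and $\mathbf V$ has rows $(1,\mathbf 0^\top)$ and $(0,\mathbf v_k^\top)$, $1\le k\le M$. As $J$ runs over the subsets of $\{0,\dots,M\}$ of size $d+1$, the products $\prod_{k\in J}g_k$ are orthonormal. The Cauchy–Binet formula therefore gives
$$\Psi_n=\sum_J|\det\mathbf V_J|^2\det(\mathbf A_{n,J}^*\mathbf A_{n,J}),\tag{A.1}$$
where $\mathbf V_J$ and $\mathbf A_{n,J}$ consist of the rows of $\mathbf V$ and the columns of $\mathbf A_n$ indexed by $J$. The weights $|\det\mathbf V_J|^2$ do not depend on $n$.

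Fix $J$, let $m=\lfloor n/(d+1)\rfloor$, and write
$$\prod_{k\in J}P_m(e^{i\lambda_k}w)=1+\sum_{l=1}^np_lw^l.$$
This polynomial vanishes at $e^{-i\lambda_k}$ for $k\in J$. So the last row of $\mathbf A_{n+1,J}$ equals $-(p_n,\dots,p_1)\mathbf A_{n,J}$. The determinant formula for a rank one update yields
$$\det(\mathbf A_{n+1,J}^*\mathbf A_{n+1,J})\le\Big(1+\sum_{l=1}^n|p_l|^2\Big)\det(\mathbf A_{n,J}^*\mathbf A_{n,J}).$$
Both determinants vanish if $\mathbf A_{n,J}$ has deficient rank. By Parseval's identity and Lemma A.1, the factor in parentheses is at most $e^{C(d+1)/m}$, and $(d+1)/m\le8d^2/n$. Substitution in (A.1) finishes the proof. $\square$

**Lemma A.3.** *Let $\eta$ be log-concave in $\mathbb R^N$ with mean zero and identity covariance, and let $\tilde g$ be standard complex normal in $\mathbb C^N$. If $p$ is a real homogeneous polynomial of degree $d$, $1\le d\le N$, then*
$$(2N)^{-Cd}E|p(\tilde g)|^2\le Ep(\eta)^2\le(2N)^{Cd}E|p(\tilde g)|^2.$$

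*Proof.* Write $p(y)=\sum_{|a|=d}p_ay^a$ in multi-index notation, so that $E|p(\tilde g)|^2=\sum_aa!\,p_a^2$. The Cauchy–Schwarz inequality gives $p(y)^2\le\|y\|^{2d}E|p(\tilde g)|^2$. Standardized log-concave variables have uniformly exponential tails, so $E\|\eta\|^{2d}\le N^d(Cd)^{2d}$. This proves the upper bound.

For the lower bound, let $f$ be the density of $\eta$, and fix $\|y\|\le1/9$ and $0\le s\le1/(2N)$. The density of $(1-s)\eta+sy$ at the point $(1-s)x+sy$ is $(1-s)^{-N}f(x)\le2f(x)$. By log-concavity and (F2),
$$f((1-s)x+sy)\ge f(x)^{1-s}f(y)^s\ge e^{-CNs}f(x)\ge cf(x).$$
So the density of $(1-s)\eta+sy$ is at most $Cf$.

It follows that the polynomial $s\mapsto Ep((1-s)\eta+sy)^2$, of degree at most $2d$, is bounded by $CEp(\eta)^2$ on $[0,1/(2N)]$. Evaluating it at $s=1$ and using (F4), we obtain $p(y)^2\le C(8N)^{2d}Ep(\eta)^2$. By homogeneity,
$$p(y)^2\le C(72N)^{2d}\|y\|^{2d}Ep(\eta)^2\quad\text{for all }y\in\mathbb R^N.$$

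Let $g$ be standard normal in $\mathbb R^N$. The component of degree $d$ in the Hermite expansion of $p(g)$ has second moment $\sum_aa!\,p_a^2$. Hence $E|p(\tilde g)|^2\le Ep(g)^2$. The last display and $E\|g\|^{2d}\le(N+2d)^d$ now give the lower bound. $\square$

*Proof of (2.2).* We have
$$h_t=\sup\Big\{(\mathbf x_t^\top\mathbf b)^2\Big/\sum_{s=1}^T(\mathbf x_s^\top\mathbf b)^2:\ \mathbf Z_T\mathbf b\ne\mathbf 0\Big\}.$$
Thus $h_t$ is lower semicontinuous in the regressors, is unchanged by invertible affine maps of $\mathbf z_t$, and cannot decrease when other observations are deleted.

Let $\ell_m$ be the leverage of observation $m$ in the sample $\mathbf x_1,\dots,\mathbf x_m$. Then $h_t\le\ell_t$. Both classes are invariant under time reversal, so we may assume $t\ge T/2$. It is therefore enough to prove that $E\ell_m\le Cq/m$ for all $m$. This is trivial for $m<8(d+1)$, because $q\ge d$.

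Let $n\ge4(d+1)$. Deleting the first observation and using stationarity shows that $E\ell_m$ is nonincreasing in $m$. If $\det\mathbf G_n>0$ almost surely, then $1-\ell_m=\det\mathbf G_{m-1}/\det\mathbf G_m$ for $m>n$. Telescoping as in Lai and Wei (1982), we get
$$nE\ell_{2n}\le\sum_{m=n+1}^{2n}E\ell_m\le E\log\frac{\det\mathbf G_{2n}}{\det\mathbf G_n}.\tag{A.2}$$
It remains to bound the right side of (A.2) by $Cd^2$ for log-concave regressors, and by $CdK$ for regressors in $\mathcal S(d,K)$.

*Log-concave regressors.* Adding a small multiple of independent Gaussian white noise preserves stationarity and log-concavity. By lower semicontinuity and Fatou's lemma, it suffices to bound $E\ell_m$ for such perturbed sequences. We may thus assume that all finite dimensional covariance matrices are nonsingular, and also that $E\mathbf z_0=\mathbf 0$. Then $\det\mathbf G_n>0$ almost surely.

Let $\tilde{\mathbf z}=(\mathbf z'+i\mathbf z'')/\sqrt2$, where $\mathbf z'$ and $\mathbf z''$ are independent centered Gaussian sequences with the autocovariances of $\mathbf z$. Let $\Psi_n$ be as in Lemma A.2.

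By the Cauchy–Binet formula, $\det\mathbf G_n$ is the sum of the squares of the minors of $\mathbf Z_n$ of order $d+1$. The minor with row set $S$ is a homogeneous polynomial of degree $d$ in $(\mathbf z_t)_{t\in S}$, a vector of dimension $N=d(d+1)$. Write this vector as $\mathbf L\eta$, with $\eta$ as in Lemma A.3. Then $(\tilde{\mathbf z}_t)_{t\in S}$ has the law of $\mathbf L\tilde g$. Applying Lemma A.3 to each minor and summing, we obtain
$$|\log E\det\mathbf G_n-\log\Psi_n|\le Cd\log(2d),\tag{A.3}$$
and likewise with $2n$ in place of $n$.

Next, $\det\mathbf G_n$ is a polynomial of degree $2d$ in a log-concave vector. By (F1),
$$E\log\frac{E\det\mathbf G_n}{\det\mathbf G_n}\le\int_0^\infty\min\{1,Cde^{-u/(2d)}\}\,du\le Cd\log(2d).\tag{A.4}$$
Jensen's inequality for $\det\mathbf G_{2n}$, together with (A.3), (A.4) and Lemma A.2, gives
$$E\log\frac{\det\mathbf G_{2n}}{\det\mathbf G_n}\le\log\frac{\Psi_{2n}}{\Psi_n}+Cd\log(2d)\le Cd^2.$$

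*Regressors in $\mathcal S(d,K)$, $K<\infty$.* We may assume that $\boldsymbol\mu=\mathbf 0$ and $\Sigma=\mathbf I$. The regressors have a joint density, so $\det\mathbf G_n>0$ almost surely. Put $U=\log(n^{d+1}/\det\mathbf G_n)$ and $r=\lfloor n/4\rfloor$.

Under the law $N(\mathbf 0,\mathbf I)^{\otimes n}$, the variable $n^{-1}\det\mathbf G_n$ is distributed as a product of independent $\chi^2_{n-j}$ variables, $1\le j\le d$. Moreover,
$$E(\chi^2_{n-j})^{-r}=\prod_{l=1}^r(n-j-2l)^{-1}\le(4/n)^r.$$
So $e^{rU}$ has mean at most $4^{dr}$ under that law. The variational inequality for relative entropy gives, under the actual law,
$$rEU^+\le ndK/2+\log(1+4^{dr}).$$
Hence $EU^+\le CdK$. Finally, $\log(\det\mathbf G_{2n}/\det\mathbf G_n)\le\mathrm{tr}(\mathbf G_{2n}/n)+U^+$, and the trace has mean $2(d+1)$. $\square$

### A.2. Proof of Theorem 2.1(i)

Let $\mathbf u=\mathbf H\mathbf e$, and put $u_s=0$ for $s>T$. Under $H_0$ we have $|R_T(\hat{\mathbf e})-R_T(\mathbf e)|\le R_T(\mathbf u)$. By scaling we may take $B=1$, so that the covariance matrix of $\mathbf e$ has norm at most $1$. Conditioning on the regressors and using (2.2), we obtain
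$$Eu_s^2\le C\rho_T/t_T\quad\text{and}\quad E\Big(\sum_{s\in J}u_s\Big)^2\le|J|\tag{A.5}$$
for every $s$ and every interval $J$.

For $j\ge0$ let $n_j=2^jt_T$ and
$$M_j=\frac{t_T^{1/2}}{n_j}\max_{t\le2n_j}\Big|\sum_{s=1}^tu_s\Big|.$$
The first bound in (A.5) gives $EM_j\le C\rho_T^{1/2}$.

For a second estimate, divide $(0,2n_j]$ into $2^{j+1}$ blocks of length $t_T$. A partial sum consists of one incomplete block and at most one dyadic union of blocks from each of $j+2$ levels. We bound each maximum of squares by the sum of the squares and use (A.5). At each level, the largest absolute sum then has $L^2$ norm at most $(2n_j)^{1/2}$. The largest value of $\sum|u_s|$ over a block has $L^2$ norm at most $C(n_j\rho_T)^{1/2}$. Hence $EM_j\le C(j+2)2^{-j/2}$ when $\rho_T\le1$.

Combining the two estimates,
$$E\,t_T^{1/2}\max_{t_T\le t\le T}\Big|\frac1t\sum_{s=1}^tu_s\Big|\le C\sum_{j\ge0}\min\{\rho_T^{1/2},(j+2)2^{-j/2}\}\le C\rho_T^{1/2}\log(2/\rho_T).$$
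The same bound holds for averages taken from the end of the sample. Adding the two proves (2.1), and the limit follows from Assumption 2.2(iii). $\square$

### A.3. Proof of Theorem 2.1(ii) and of the lower bound in Theorem 2.2

Our examples have the form $\mathbf z_s=\mathbf y_s+\tau\mathbf w_s$. Here $\{\mathbf y_s\}$ is stationary, its coordinates have variance at most $1$, and $\{\mathbf w_s\}$ is an independent sequence of independent standard normal vectors. Adding an independent vector does not decrease differential entropy. Together with Hadamard's inequality, this gives
$$I(\mathbf z)\le d^{-1}\log\det(\Sigma/\tau^2)\le\log(1+\tau^{-2}).\tag{A.6}$$
Let $\mathbf a_t\in\mathbb R^T$ be the indicator vector of $\{1,\dots,t\}$.

**Lemma A.4.** *Let $1\le t\le T$, $k=\min(d,K)$ and $\rho=dkt/T$. There is a member of $\mathcal L(d,K)$, whose coordinates are independent Gaussian ARMA sequences, such that*
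$$E\|(\mathbf I-\mathbf H)\mathbf a_t\|^2\le C(1+t\rho^{-1/4}).$$

*Proof.* For $\rho<256$, white noise regressors will do. Let $\rho\ge256$ and set
$$m=\lfloor\rho^{1/4}\rfloor,\qquad n=\lfloor d/m\rfloor,\qquad\gamma=\frac k{2d},\qquad b=n\Big(\frac{\gamma t}T\Big)^{1/2}.$$
Since $\rho\le d^2$, we have $4\le m\le d$. Also $\gamma\le1/2$, $n\gamma\le k/8$ and $b^2\ge\rho/(8m^2)\ge\rho^{1/2}/8\ge2$.

*Approximating the step.* We use the classical substitution for trigonometric polynomials on an arc, as in Videnskii's inequalities; see Borwein and Erdélyi (1995). For $0\le s\le T$ define $\varphi(s)$ and $\vartheta(s)\in[0,\pi]$ by
$$\varphi(s)=\gamma+(\pi-2\gamma)s/T,\qquad\cos\vartheta(s)=\cos\varphi(s)/\cos\gamma.$$
For $\gamma<\varphi<\pi-\gamma$ we have $\sin^2\varphi-\sin^2\gamma\le2(\varphi-\gamma)\sin\varphi$, so
$$\frac{d\vartheta}{d\varphi}=\frac{\sin\varphi}{(\sin^2\varphi-\sin^2\gamma)^{1/2}}\ge\Big(\frac{\sin\gamma}{2(\varphi-\gamma)}\Big)^{1/2}.$$
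Integration gives $n|\vartheta(s)-\vartheta(t)|\ge b\,|(s/t)^{1/2}-1|$.

Let $J$ be the Jackson kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $(\sin(\nu x/2)/\sin(x/2))^4$, with $\nu=\lfloor n/2\rfloor+1$. It is an even trigonometric polynomial of degree at most $n$, and its mass outside $[-a,a]$ is at most $C(na)^{-3}$. Its periodic convolution with the indicator of $[-\vartheta(t),\vartheta(t)]$ has the form $Q(\cos\vartheta)$, where $Q$ is a polynomial of degree at most $n$ with $0\le Q\le1$ on $[-1,1]$.

Write
$$F(\varphi)=Q(\cos\varphi/\cos\gamma)=\sum_{j=0}^nf_j\cos j\varphi,\qquad f(s)=F(\varphi(s)).$$
For $0\le s\le T$,
$$|f(s)-1\{s\le t\}|\le\min\big\{1,\,C\big(b\,|(s/t)^{1/2}-1|\big)^{-3}\big\}.$$
The square of the right side is unimodal in $s$, and its integral over $(0,\infty)$ is at most $Ct/b$. Therefore
$$\sum_{s=1}^T(f(s)-1\{s\le t\})^2\le C(1+t\rho^{-1/4})\quad\text{and}\quad\int_0^Tf(s)^2ds\le Ct.\tag{A.7}$$

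*The size of the coefficients.* On $[0,\gamma]\cup[\pi-\gamma,\pi]$, (F4) gives
$$|F|\le(\sec\gamma+\tan\gamma)^n\le e^{2n\gamma}\le e^{k/4}.$$
Since $\gamma=k^2t/(2\rho T)$, Parseval's identity and (A.7) yield
$$\sum_{j=1}^nf_j^2\le\frac2\pi\int_0^\pi F(\varphi)^2d\varphi\le C\Big(\frac tT+\gamma e^{k/2}\Big)\le Ce^k\frac tT.\tag{A.8}$$

*The regressors.* Put $\lambda_j=j(\pi-2\gamma)/T$ and $\tau^2=1/(e^k-1)$. Let $nm$ of the coordinates of $\mathbf y_s$ be
$$U_{jl}\cos\lambda_js+V_{jl}\sin\lambda_js,\qquad1\le j\le n,\quad1\le l\le m,$$
with independent standard normal $U_{jl},V_{jl}$, and let the other coordinates be zero. For each $j$, choose the vector $\mathbf b_j\in\mathbb R^m$ of least norm such that
$$\sum_{l=1}^mb_{jl}(U_{jl},V_{jl})=f_j(\cos j\gamma,-\sin j\gamma).$$
The inverse of a $2\times2$ standard Wishart matrix with $m$ degrees of freedom has mean $\mathbf I/(m-3)$. Hence $E\|\mathbf b_j\|^2=f_j^2/(m-3)$.

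The combination of the regressors with coefficients $b_{jl}$ and intercept $f_0$ equals $f(s)$ plus a noise term. By (A.8), the squared norm of this noise over $1\le s\le T$ has mean
$$\frac{T\tau^2}{m-3}\sum_{j=1}^nf_j^2\le Ct\rho^{-1/4}.$$
With (A.7), this proves the required bound for these regressors.

Finally, replace each autocovariance $\cos\lambda_jh$ by $r^{|h|}\cos\lambda_jh$, with $r<1$. The coordinates of $\mathbf z$ become independent Gaussian ARMA sequences, and $I(\mathbf z)\le k$ by (A.6). As $r\uparrow1$, the nondegenerate Gaussian law of $(\mathbf z_1,\dots,\mathbf z_T)$ converges in total variation to the one just considered. Since $\|(\mathbf I-\mathbf H)\mathbf a_t\|^2\le t$, the bound persists, with a larger $C$, for $r$ close to $1$. $\square$

*Proof of the lower bound in Theorem 2.2.* Let $q=d\min(d,K)\le T$ and $t=\lceil AT/q\rceil$, where $A$ is a large absolute constant. If $t>T$, then $q<A$, and the intercept alone gives $h_s\ge1/T$. Otherwise $t\ge A$ and $qt/T\ge A$, so the regressors of Lemma A.4 satisfy $E\|\mathbf H\mathbf a_t\|^2\ge t/2$. The upper left $t\times t$ block of $\mathbf H$ has norm at most its trace, so $\|\mathbf H\mathbf a_t\|^2\le t\sum_{s\le t}h_s$. Hence $\max_sEh_s\ge1/(2t)\ge cq/T$. $\square$

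**Lemma A.5.** *Suppose that $H_0$ and Assumption 2.1 hold, with independent standard normal errors independent of the regressors. Let $t=At_T$ for a fixed positive integer $A$, and let $a>0$. If $P\{\|\mathbf H\mathbf a_t\|\ge at^{1/2}\}\ge1/3$ along a subsequence, then along that subsequence*
$$\limsup P\{R_T(\hat{\mathbf e})>c_\alpha\}<\alpha\quad\text{for every }0<\alpha<1/2.$$

*Proof.* Let $p_0=P\{R_T(\mathbf e)\le c_\alpha\}$, so that $p_0\to1-\alpha$. Let $p$ be the conditional probability of $\{R_T(\hat{\mathbf e})\le c_\alpha\}$ given the regressors. Conditionally, $\hat{\mathbf e}$ and $\mathbf H\mathbf e$ are independent, so (F3) gives $p\ge p_0$.

On the event in the lemma, put $\mathbf v=\mathbf H\mathbf a_t/\|\mathbf H\mathbf a_t\|$. For large $T$,
$$R_T(\mathbf v)\ge t_T^{1/2}\big(\|\mathbf H\mathbf a_t\|/t-(T-t)^{-1/2}\big)\ge a_1:=a/(2A^{1/2}).$$
Conditionally, $\mathbf e$ is the sum of the independent vectors $\hat{\mathbf e}$, $\mathcal N\mathbf v$ and $\mathbf H\mathbf e-\mathcal N\mathbf v$, where $\mathcal N=\mathbf v^\top\mathbf e$ is standard normal. By (F3), $p_0$ is at most the conditional probability of $\{R_T(\hat{\mathbf e}+\mathcal N\mathbf v)\le c_\alpha\}$.

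For each real $u$, the event $\{R_T(\hat{\mathbf e}+u\mathbf v)\le c_\alpha\}$ has conditional probability at most $p$, again by (F3). If $|u|>c_\alpha/a_1$, this probability is also at most $1/2$, because the events for $u$ and $-u$ are disjoint and equally likely.

With $\theta=P\{|\mathcal N|>c_\alpha/a_1\}>0$, we conclude that $p_0\le(1-\theta)p+\theta/2$. Hence $p-p_0\ge\theta(p_0-1/2)$ on the event in the lemma. Taking expectations, $\liminf Ep\ge1-\alpha+\theta(1/2-\alpha)/3$. $\square$

*Proof of Theorem 2.1(ii).* We work along a subsequence on which $\rho_T$ is bounded away from zero, and use white noise regressors for the other $T$. Let $t=At_T$, with a large fixed integer $A$.

*The class $\mathcal L(d,K)$.* For $A$ and then $T$ large, Lemma A.4 provides regressors with $E\|(\mathbf I-\mathbf H)\mathbf a_t\|^2\le t/8$. By Markov's inequality, $\|\mathbf H\mathbf a_t\|^2\ge3t/4$ with probability at least $1/2$. Lemma A.5 applies.

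*The class $\mathcal S(d,K)$.* If $K=\infty$, replace it by $T$. Choose $A$ so that $dKt/T\ge6$, and put
$$n=\lfloor(d-1)/2\rfloor,\qquad L=(n+1)t,\qquad\tau^2=1/(e^K-1).$$
Then $3T/L\le K$. Let $U$ be uniform on $\{0,\dots,2T-1\}$, and let $U_s=(s+U)\bmod2T$. Take as the coordinates of $\mathbf y_s$ the variable $e^{-U_s/L}$ and the real and imaginary parts of $e^{(-1+ij)U_s/L}$, $1\le j\le n$, adding a zero coordinate if $d$ is even. The sequence $\mathbf z_s=\mathbf y_s+\tau\mathbf w_s$ is stationary and ergodic, and it belongs to $\mathcal S(d,K)$ by (A.6).

Consider the vector $\mathbf u\in\mathbb R^T$ with
$$u_s=\frac{e^{-s/L}}{n+1}\sum_{j=0}^n\cos(js/L).$$
For $s\le t$ we have $u_s\ge e^{-1}\cos1>1/6$. Summing the geometric series gives
$$|u_s|\le e^{-s/L}\min\{1,\pi t/\mathrm{dist}(s,2\pi L\mathbb Z)\},$$
and hence $\|\mathbf u\|^2\le Ct$.

With probability $1/2$ we have $U<T$, and then $U_s=s+U$ for $1\le s\le T$. In that case $u_s=\mathbf b^\top\mathbf y_s$ for a vector $\mathbf b$ that depends only on $U$ and satisfies $\|\mathbf b\|^2\le e^{2T/L}/(n+1)$. So the column space of $\mathbf Z_T$ contains a vector $\mathbf u+\boldsymbol\zeta$, where, given $U$, the $\zeta_s$ are independent centered normal variables with common variance at most
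$$\frac{\tau^2e^{2T/L}}{n+1}=\tau^2e^{2T/L}\,\frac TL\,\frac tT\le\tau^2e^K\frac tT\le\frac{2t}T.$$
With conditional probability tending to one, $\|\boldsymbol\zeta\|^2\le3t$ and $\mathbf a_t^\top(\mathbf u+\boldsymbol\zeta)\ge t/7$. On this event,
$$\|\mathbf H\mathbf a_t\|\ge\frac{\mathbf a_t^\top(\mathbf u+\boldsymbol\zeta)}{\|\mathbf u+\boldsymbol\zeta\|}\ge ct^{1/2},$$
and Lemma A.5 applies again. $\square$

### A.4. Proof of Theorems 3.1 and 3.2

Write $\mathbf a=\mathbf a_{t^*}$.

*Proof of Theorem 3.1.* Let $m_s=\mathbf x_s^\top\boldsymbol\delta\,1\{s\le t^*\}$, so that $\hat{\mathbf e}=(\mathbf I-\mathbf H)\mathbf m+(\mathbf I-\mathbf H)\mathbf e$. Since $\bar\Delta\ge|\Delta|$ and $t^*\ge t_T$, condition (3.1) implies $\rho_T\to0$. Thus $R_T((\mathbf I-\mathbf H)\mathbf e)=O_P(1)$ by Theorem 2.1(i).

The coordinates of $(\mathbf I-\mathbf H)\mathbf m$ sum to zero, so
$$R_T((\mathbf I-\mathbf H)\mathbf m)\ge t_T^{1/2}\big(|\mathbf a^\top\mathbf m|-|\mathbf a^\top\mathbf H\mathbf m|\big)/t^*.$$
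Both $\mathbf a$ and $\mathbf m$ are supported on $\{1,\dots,t^*\}$. By (2.2) and (3.1),
$$\frac{|\mathbf a^\top\mathbf H\mathbf m|}{t^*}\le\frac{\|\mathbf a\|\,\|\mathbf m\|}{t^*}\sum_{s=1}^{t^*}h_s=O_P\Big(\bar\Delta\,\frac{q_Tt^*}T\Big)=o_P(|\Delta|).$$

If only the intercept changes, then $\mathbf a^\top\mathbf m/t^*=\Delta$. For log-concave regressors, $\mathbf a^\top\mathbf m/t^*$ is a log-concave variable with mean $\Delta$. By (F1) with $k=1$, its absolute value exceeds $\epsilon|\Delta|$ with probability at least $1-C\epsilon$. In both cases the result follows from $t_T^{1/2}|\Delta|\to\infty$. $\square$

*Proof of Theorem 3.2.* By Lemma A.4 with $t=t^*$, there are regressors and positive numbers $\epsilon_T\to0$ with $E\|(\mathbf I-\mathbf H)\mathbf a\|^2\le\epsilon_Tt^*$. Put $\Delta_T=(t^*)^{-1/2}\epsilon_T^{-1/4}$.

Give $\boldsymbol\beta$ the prior $N(\mathbf 0,M\mathbf I)$. Given the regressors, the responses are then Gaussian with covariance matrix $\mathbf I+M\mathbf Z_T\mathbf Z_T^\top$. Their mean is $\mathbf 0$ under $H_0$ and $\Delta_T\mathbf a$ under $H_A$. The total variation distance between these two laws is at most
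$$\Delta_T\big(\mathbf a^\top(\mathbf I+M\mathbf Z_T\mathbf Z_T^\top)^{-1}\mathbf a\big)^{1/2},$$
which decreases to $\Delta_T\|(\mathbf I-\mathbf H)\mathbf a\|$ as $M\to\infty$. Averaging over the regressors and letting $M\to\infty$, we obtain
$$\inf_{\boldsymbol\beta}E_{\boldsymbol\beta,\Delta_T}\phi_T-\sup_{\boldsymbol\beta}E_{\boldsymbol\beta,0}\phi_T\le\Delta_TE\|(\mathbf I-\mathbf H)\mathbf a\|\le\epsilon_T^{1/4}\to0.\qquad\square$$
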